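\documentclass[12pt,reqno]{amsart}
\usepackage{a4wide,amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{cor}[theo]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator*{\argmax}{argmax}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\Var}{Var}

\title[The Hellinger loss of Grenander type estimators]{A short proof of the central limit theorem for the Hellinger loss of Grenander type estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Hellinger distance, Grenander estimator, central limit theorem, Marshall's lemma, inverse process.}

\begin{document}

\begin{abstract}
We give a short, self-contained proof of the theorem of Lopuha\"a and Musta that the Hellinger loss of a Grenander type estimator of a monotone function $\lambda$ is asymptotically normal. An integration by parts transfers the loss to a Gaussian model, and a monotonicity argument replaces the drift of that model by a parabola. Both steps are deterministic. The proof makes two of the original conditions unnecessary. It also weakens the condition on the embedding from $q>12$ to $q>6$, and that on the H\"older exponent of $\lambda'$ from $s>3/4$ to $s>1/2$.
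\end{abstract}

\maketitle

\section{Introduction}
\label{sec:introduction}

A monotone density, regression function or failure rate can be estimated by differentiating the concave or convex envelope of an estimator of its primitive. The method goes back to Grenander~\cite{grenander}. At a fixed point the error is of order $n^{-1/3}$ and has a non-normal limit~\cite{rao}, whereas integrated errors are asymptotically normal. For the $L_1$-error this was found by Groeneboom~\cite{groeneboom}, who introduced the inverse process for the purpose; see also~\cite{ghl,durot2002}. The $L_p$-errors were treated in~\cite{kl} and, in a setup covering many models at once, by Durot~\cite{durot2007}. A survey is given in~\cite{dl2018}.

Lopuha\"a and Musta~\cite{lm} proved a central limit theorem for the Hellinger loss in Durot's setup. They reduce the squared loss to a weighted $L_2$-error by bounding the $L_3$-error, and then adapt the six steps of the proof of Theorem~2 in~\cite{durot2007}. That proof rests on Proposition~1 of~\cite{durot2002}, which bounds the probability that a small perturbation displaces the point of maximum of a drifted Brownian motion. The proposition is applied twice, together with tail and moment bounds for the estimator and its inverse. The Brownian bridge is then removed in a separate step, and normality is obtained from big and small blocks. Later work on the Cox model~\cite{dm} follows the same scheme, and we know of no other proof for the Hellinger loss.

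In this paper we replace the perturbation bounds by two elementary observations. The first is that the squared Hellinger loss is, up to a negligible boundary term, a Lipschitz function of the estimator of the primitive in the supremum norm. The Gaussian embedding can therefore be applied to the loss itself, and the inverse of the original estimator is never needed. The second is that, in the Gaussian model, the error made in replacing the drift by a parabola is dominated by a small change of slope. The point of maximum for the parabola is then trapped between two nearby values of the inverse process, and since this process is monotone, the integrated error telescopes. What remains is an integral of a process with a short range of dependence, whose cumulants are easy to bound.

Several ingredients are borrowed. The inverse process is from~\cite{groeneboom}. The localized points of maximum~\eqref{def:V}, the outline of the variance computation, and the idea of absorbing the linear part of a Brownian bridge into the slope are from~\cite{durot2007}. The contraction property of concave majorants is a form of Marshall's lemma~\cite{marshall}, and was combined with a Gaussian embedding in~\cite{dl2014}. Integration by parts has been used for functionals of the Grenander estimator at the scale $n^{-1/2}$, e.g., in~\cite{ms}. The comparison of points of maximum is the simplest case of monotone comparative statics~\cite{topkis}, and the cumulant argument is the usual one for locally dependent variables, see~\cite{janson}. Only textbook facts on Brownian motion, concave functions and cumulants are used without proof.

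Section~\ref{sec:definitions} contains the setup and the deterministic part of the argument. The central limit theorem is proved in Section~\ref{sec:main}, and Section~\ref{sec:discussion} comments on the conditions and on particular models.

\section{Definitions and preparatory results}
\label{sec:definitions}

Let $\lambda:[0,1]\to(0,\infty)$ be monotone, let $\Lambda(t)=\int_0^t\lambda(u)\dd u$, and let $\Lambda_n$ be an estimator of $\Lambda$ with bounded paths, for instance a cadlag step process. The Grenander type estimator $\hat\lambda_n$ is the left slope of the least concave majorant of $\Lambda_n$ if $\lambda$ decreases, and of the greatest convex minorant if $\lambda$ increases. For $f,g\geq0$, write
\[
D(f,g)=\int_0^1\left(\sqrt{f(t)}-\sqrt{g(t)}\right)^2\dd t,
\]
so that the Hellinger distance is $H=(D/2)^{1/2}$. The loss $H(\hat\lambda_n,\lambda)$ only makes sense if $\hat\lambda_n\geq0$, so negative values of $\hat\lambda_n$, if there are any, are replaced by zero. With $\|\cdot\|$ the supremum norm on $[0,1]$, our conditions are as follows.
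\begin{itemize}
\item[(C1)]
The function $\lambda$ is strictly positive, monotone and differentiable on $[0,1]$, with $\inf_t|\lambda'(t)|>0$, and $\lambda'$ is H\"older continuous of some order $s>1/2$.
\item[(C2)]
There are a twice differentiable $L:[0,1]\to\R$ with $\inf_tL'(t)>0$ and $\|L''\|<\infty$, standard two-sided Brownian motions $W_n$, random variables $\xi_n=O_P(1)$, and versions of $\Lambda_n$, such that
\[
\varepsilon_n:=\left\|\Lambda_n-\Lambda-n^{-1/2}(W_n\circ L-\xi_nL)\right\|=o_P(n^{-5/6}).
\]
\end{itemize}
Nothing is assumed about the dependence between $\xi_n$ and $W_n$.

Both conditions follow from those of Theorem~3.1 in~\cite{lm}. That theorem assumes (C1) with $s>3/4$. Its condition (A4) requires, for an $L$ as above, a Brownian motion or bridge $B_n$, and some $q>12$, that
\[
\p\left(n^{1-1/q}\left\|\Lambda_n-\Lambda-n^{-1/2}B_n\circ L\right\|>x\right)\leq C_qx^{-q},\qquad 0<x\leq n.
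\]
On an enlarged probability space we can write $B_n(u)=W_n(u)-\xi_nu$, where $\xi_n=0$ for a Brownian motion, and $\xi_n$ is standard normal and independent of $B_n$ for a bridge. Then $\varepsilon_n=O_P(n^{-1+1/q})$, which gives (C2) as soon as $q>6$. The remaining conditions (A2') and (A3) of~\cite{lm} will not be used.

We may assume that $s\leq1$. We may also assume that $\lambda$ decreases. Otherwise, pass to $\lambda(1-t)$, $\Lambda(1)-\Lambda_n(1-t)$, $-L(1-t)$ and $-W_n(-u)$, which preserves the conditions, the loss, and the constants in Theorem~\ref{theo:main}.

For a bounded function $F$ on $[0,1]$, let $\hat F$ be its least concave majorant and let $SF$ be the positive part of the left slope of $\hat F$ on $(0,1)$. Thus $\hat\lambda_n=S\Lambda_n$. We begin with a stability property of $S$.

\begin{lemma}
\label{le:stability}
Let $F_1,F_2$ be bounded, $f_i=SF_i$, and $\varepsilon=\|F_1-F_2\|$. Then
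\begin{equation}
\label{eq:marshall}
\left|\int_0^t(f_1-f_2)\right|\leq2\varepsilon,\qquad t\in(0,1].
\end{equation}
Moreover, if $b\in(0,1)$, $f_2(b)>0$, and $\varphi$ has a bounded derivative, then
\begin{equation}
\label{eq:parts}
\left|\int_0^b\varphi\left(\sqrt{f_1}-\sqrt{f_2}\right)\right|
\leq\frac{4\varepsilon}{\sqrt{f_2(b)}}\left(\|\varphi\|+\|\varphi'\|\right).
\end{equation}
\end{lemma}

\begin{proof}
The function $\hat F_2+\varepsilon$ is a concave majorant of $F_1$, and vice versa, so $\|\hat F_1-\hat F_2\|\leq\varepsilon$. Since $\int_0^tf_i=\sup_{0<x\leq t}\hat F_i(x)-\hat F_i(0+)$, this gives~\eqref{eq:marshall}. The function $m=1/(\sqrt{f_1}+\sqrt{f_2})$ is positive and non-decreasing on $(0,b]$. By the second mean value theorem, for each $t\leq b$ there is a $\tau\in[0,t]$ such that
\[
\left|\int_0^t\left(\sqrt{f_1}-\sqrt{f_2}\right)\right|
=\left|\int_0^tm\,(f_1-f_2)\right|
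=m(t)\left|\int_\tau^t(f_1-f_2)\right|
\leq\frac{4\varepsilon}{\sqrt{f_2(b)}}.
\]
Integration by parts yields~\eqref{eq:parts}.
\end{proof}

We will compare $\hat\lambda_n$ with its counterpart $f_n$ in the Gaussian model, counting the term with $\xi_n$ as part of the drift:
\[
\Theta_n=\Lambda-n^{-1/2}\xi_nL,\qquad
\theta_n=\Theta_n',\qquad
G_n=\Theta_n+n^{-1/2}W_n\circ L,\qquad
f_n=SG_n.
\]
Note that $\|\Lambda_n-G_n\|=\varepsilon_n$. Put
\[
\delta=n^{-1/3},\qquad h=\delta\log n,\qquad J=[h\log n,\,1-h\log n].
\]
Let $\omega(z)=\sqrt{z\log(e/z)}$. For $K>0$, let $E_n(K)$ be the event that $\varepsilon_n$, $|\xi_n|$ and $\|W_n\circ L\|$ are at most $K$ and that
\begin{equation}
\label{eq:modulus}
|W_n(L(x))-W_n(L(y))|\leq K\omega(|x-y|),\qquad\text{for all }x\neq y\text{ in }[0,1].
\end{equation}
Because $L$ is Lipschitz, L\'evy's modulus of continuity and (C2) give
\begin{equation}
\label{eq:event}
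\lim_{K\to\infty}\liminf_{n\to\infty}\p(E_n(K))=1.
\end{equation}

\emph{In the rest of this section we assume (C1) and (C2), fix $K$, take $n$ large, and consider a single outcome in $E_n(K)$.} All constants, and the meaning of ``large'', depend only on $K$, $\lambda$, $s$ and $L$. The functions $\theta_n$ and $-\theta_n'$ then lie between two positive constants. Since $n^{-1/2}\leq h$, we also have
\begin{equation}
\label{eq:local}
\theta_n(x)=\lambda(t)+O(h),\qquad\theta_n'(x)=\lambda'(t)+O(h^s),\qquad\text{if }|x-t|=O(h).
\end{equation}
We index the inverse process by $t$ instead of by the level $\theta_n(t)$:
\[
U_n(t)=\argmax_{x\in[0,1]}\left\{G_n(x)-\theta_n(t)x\right\},\qquad t\in[0,1].
\]
Here and below, $\argmax$ is the largest point of maximum. The function $U_n$ is non-decreasing. Since $U_n(t)$ also maximizes $\hat G_n(x)-\theta_n(t)x$ and $\theta_n(t)>0$, we have the switch relations
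\begin{equation}
\label{eq:switch}
f_n(x)>\theta_n(t)\Rightarrow U_n(t)\geq x,
\qquad
f_n(x)<\theta_n(t)\Rightarrow U_n(t)\leq x.
\end{equation}
The only rate of convergence we need is the following crude one, a pathwise analogue of Theorem~1 in~\cite{durot2007}.

\begin{lemma}
\label{le:rate}
For $t\in(0,1)$ and $z=\min(\delta,t,1-t)$,
\begin{equation}
\label{eq:rate}
|f_n(t)-\theta_n(t)|\leq C\sqrt{\frac{\log(e/z)}{nz}}.
\end{equation}
Moreover, $\sup_{t\in[0,1]}|U_n(t)-t|=O(\delta\sqrt{\log n})=o(h)$.
\end{lemma}

\begin{proof}
Let $a$ be the left slope of $\hat G_n$ at $t$. The tangent at $t$ with this slope lies above $G_n$ and, as $G_n$ is continuous, touches $G_n$ at some $v\geq t$. Since $\theta_n$ and $\omega(z)/z$ are decreasing, \eqref{eq:modulus} gives
\[
a\leq\frac{G_n(v)-G_n(t-z)}{v-(t-z)}\leq\theta_n(t-z)+Kn^{-1/2}\frac{\omega(z)}{z}.
\]
The tangent also touches $G_n$ at some point of $[0,t]$, whence $a\geq\theta_n(t+z)-Kn^{-1/2}\omega(z)/z$. Now~\eqref{eq:rate} follows, because $\theta_n$ is Lipschitz, $z\leq(nz)^{-1/2}$, and $|f_n(t)-\theta_n(t)|\leq|a-\theta_n(t)|$.

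By~\eqref{eq:rate}, there is a $\rho\geq\delta$ of order $\delta\sqrt{\log n}$ such that $|f_n-\theta_n|<\rho\inf|\theta_n'|$ on $[\delta,1-\delta]$. If $t-\rho\geq\delta$, then $f_n(t-\rho)>\theta_n(t)$, so that $U_n(t)\geq t-\rho$ by~\eqref{eq:switch}. Otherwise $U_n(t)\geq0>t-2\rho$. In the same way, $U_n(t)\leq t+2\rho$.
\end{proof}

We can now pass to the Gaussian model and dispose of the Brownian bridge in one step.

\begin{lemma}
\label{le:transfer}
We have $D(\hat\lambda_n,\lambda)=D(f_n,\theta_n)+O(\varepsilon_n+n^{-9/10})$.
\end{lemma}

\begin{proof}
Let $\varphi=\sqrt{\theta_n}-\sqrt\lambda$, so that $\|\varphi\|+\|\varphi'\|=O(n^{-1/2})$. The difference of the two integrands equals
\[
(\hat\lambda_n-f_n)
-2\sqrt\lambda\left(\sqrt{\hat\lambda_n}-\sqrt{f_n}\right)
+2\varphi\left(\sqrt{f_n}-\sqrt{\theta_n}\right)
+\varphi^2.
\]
First integrate over $[0,b]$, where $b=1-n^{-9/10}$. By~\eqref{eq:rate}, $f_n(b)$ is bounded away from zero. Lemma~\ref{le:stability} for the pair $(\Lambda_n,G_n)$ shows that the first two terms contribute $O(\varepsilon_n)$. The same lemma for $(G_n,\Theta_n)$, with $\|G_n-\Theta_n\|\leq Kn^{-1/2}$, shows that the third contributes $O(n^{-1})$. The fourth is $O(n^{-1})$ as well.

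On $[b,1)$ all terms are bounded, because monotonicity and~\eqref{eq:marshall} with $F_2=0$ give $SF(t)\leq2\|F\|/t$ for any $F$. This interval therefore contributes $O(n^{-9/10})$.
\end{proof}

Next, we express the Gaussian loss in terms of $U_n$. Let $p=(\lambda')^2/(4\lambda)$.

\begin{lemma}
\label{le:inverse}
We have $D(f_n,\theta_n)=\int_Jp(t)(U_n(t)-t)^2\dd t+O(h^{2+s}\log n)$.
\end{lemma}

\begin{proof}
The integrand of $D(f_n,\theta_n)$ is at most $|f_n-\theta_n|$, and also at most $C|f_n-\theta_n|^2$. Use the first bound within distance $1/n$ of the endpoints, and the second on the rest of $[0,1]\setminus J$. By~\eqref{eq:rate}, the integral over $[0,1]\setminus J$ is at most a constant times
\[
\int_0^{1/n}\sqrt{\frac{\log(e/z)}{nz}}\dd z+\int_{1/n}^{\delta}\frac{\log n}{nz}\dd z+(h\log n)\,\delta^2\log n=O(h^3).
\]
For $x\in J$, \eqref{eq:rate} allows us to write $f_n(x)=\theta_n(A(x))$, with $A$ non-decreasing and $|A(x)-x|\leq h$. The mean value theorem for $\sqrt{\theta_n}$ and~\eqref{eq:local} then give
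\[
D(f_n,\theta_n)=\int_Jp(x)(A(x)-x)^2\dd x+O(h^{2+s}).
\]
Let $\mathcal B$ be the set of $(t,x)\in[0,1]^2$ for which $x$ lies between $t$ and $U_n(t)$. On $\mathcal B$ we have $|t-x|\leq h$, by Lemma~\ref{le:rate}. By~\eqref{eq:switch}, a point with $x\in J$ belongs to $\mathcal B$ if and only if $t$ lies between $x$ and $A(x)$, apart from the diagonal and the graphs of $U_n$ and $A$, which are null sets. Hence
\begin{align*}
\int_Jp(x)(A(x)-x)^2\dd x&=\iint_{\mathcal B\cap\{x\in J\}}2p(x)|t-x|\dd t\dd x,\\
\int_Jp(t)(U_n(t)-t)^2\dd t&=\iint_{\mathcal B\cap\{t\in J\}}2p(t)|t-x|\dd t\dd x.
\end{align*}
The two integrands on the right are $O(h)$ and differ by $O(h^{1+s})$. The two domains have area $O(h)$ and differ by a set of area $O(h^2\log n)$. The lemma follows.
\end{proof}

It remains to replace the drift by a parabola. As in~\cite{durot2007}, let $d=|\lambda'|/(2(L')^2)$ and, for $0<T\leq\infty$, define
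\begin{equation}
\label{def:V}
V_T(t)=\argmax_{u\in\R,\,|u|\leq T}\left\{\mathbb W_t(u)-d(t)u^2\right\},
\end{equation}
where $\mathbb W_t(u)=n^{1/6}\{W_n(L(t)+\delta u)-W_n(L(t))\}$ is a standard two-sided Brownian motion. Let $w=p/(L')^2$.

\begin{lemma}
\label{le:sandwich}
We have
\[
\int_Jp(t)(U_n(t)-t)^2\dd t=\delta^2\int_0^1w(t)V_{\log n}(t)^2\dd t+O(h^{2+s}\log n).
\]
\end{lemma}

\begin{proof}
Fix $t\in J$ and define $x_t\in[0,1]$ by $L(x_t)=L(t)+\delta V_{\log n}(t)$. Then $x_t$ maximizes
\[
Q(x)=n^{-1/2}W_n(L(x))-d(t)(L(x)-L(t))^2
\]
over the interval $I=\{x:|L(x)-L(t)|\leq h\}$. Let $\eta=h^{1+s}\log n$ and $t'=t\pm\eta$. Since $\eta=o(h)$, Lemma~\ref{le:rate} shows that $U_n(t')\in I$. Thus $U_n(t')$ maximizes $Q+R$ over $I$, where
\[
R(x)=\Theta_n(x)-\theta_n(t')x+d(t)(L(x)-L(t))^2.
\]
By~\eqref{eq:local} and the identity $2d(t)L'(t)^2=-\lambda'(t)$, uniformly for $x\in I$,
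\[
\begin{split}
R'(x)&=\theta_n(x)-\theta_n(t')+2d(t)(L(x)-L(t))L'(x)\\
&=\theta_n(t)-\theta_n(t')+O(h^{1+s}).
\end{split}
\]
The difference $\theta_n(t)-\theta_n(t')$ is of exact order $\eta$ and so dominates the remainder. Hence $R$ is strictly increasing on $I$ if $t'=t+\eta$, and strictly decreasing if $t'=t-\eta$. In the first case $Q(x)+R(x)<Q(x_t)+R(x_t)$ for all $x<x_t$ in $I$, and in the second case this holds for all $x>x_t$ in $I$. Therefore
\[
U_n(t-\eta)\leq x_t\leq U_n(t+\eta).
\]
As $U_n$ is non-decreasing, $U_n(t)$ lies between the same bounds. Since $0\leq U_n\leq1$, we obtain
\begin{equation}
\label{eq:telescope}
\int_J|U_n(t)-x_t|\dd t\leq\int_J\{U_n(t+\eta)-U_n(t-\eta)\}\dd t\leq2\eta.
\end{equation}
Both $U_n(t)-t$ and $x_t-t$ are $O(h)$, so replacing the former by the latter in the integral of the lemma costs $O(h\eta)$. Substituting $x_t-t=\delta V_{\log n}(t)/L'(t)+O(h^2)$ costs $O(h^3)$, and extending the resulting integral from $J$ to $[0,1]$ costs $O(h^3\log n)$.
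\end{proof}

\section{Main result}
\label{sec:main}

Let $W$ be a standard two-sided Brownian motion. The limit is described by Groeneboom's process~\cite{groeneboom}
\[
X(a)=\argmax_{u\in\R}\left\{W(u)-(u-a)^2\right\},\qquad a\in\R,
\]
and by the constant
\[
k_2=\int_0^\infty\cov\left(|X(0)|^2,|X(a)-a|^2\right)\dd a.
\]
Recall that Brownian motion minus a fixed parabola almost surely attains its maximum at a single point (see Lemma~2.6 in~\cite{kp}). The following theorem contains Theorem~3.1 of~\cite{lm}.

\begin{theo}
\label{theo:main}
Assume (C1) and (C2). Then
\[
n^{1/6}\left\{n^{2/3}\int_0^1\left(\sqrt{\hat\lambda_n(t)}-\sqrt{\lambda(t)}\right)^2\dd t-\mu^2\right\}\to N(0,\sigma^2)
\]
in distribution, where
\[
\mu^2=\E\left[|X(0)|^2\right]\int_0^1\frac{|\lambda'(t)L'(t)|^{2/3}}{2^{2/3}\lambda(t)}\dd t,
\qquad
\sigma^2=2^{1/3}k_2\int_0^1\frac{|\lambda'(t)L'(t)|^{2/3}L'(t)}{\lambda(t)^2}\dd t.
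\]
\end{theo}

\begin{proof}
Since $s>1/2$, we have $h^{2+s}\log n=o(n^{-5/6})$. By Lemmas~\ref{le:transfer}--\ref{le:sandwich} and~\eqref{eq:event}, the random variable in the theorem equals $Y_n+o_P(1)$, where
\[
Y_n=n^{1/6}\left\{\int_0^1w(t)V_{\log n}(t)^2\dd t-\mu^2\right\}.
\]
This is a function of $W_n$ alone, and we no longer restrict to $E_n(K)$. By the method of moments, it suffices to show that every cumulant of $Y_n$ converges to that of $N(0,\sigma^2)$.

Write $V=V_\infty$ and let $Z(y,c)=\argmax_{u\in\R}\{W(y+u)-cu^2\}$, for $y\in\R$ and $c>0$. By the definition of $V$ and by Brownian scaling, respectively,
\begin{align}
\label{eq:pair}
\big(V(t),V(t')\big)&\overset{\mathrm{law}}{=}\Big(Z(0,d(t)),\,Z\big(\{L(t')-L(t)\}/\delta,\,d(t')\big)\Big),\\
\label{eq:scaling}
\big(Z(0,c),Z(y,c)\big)&\overset{\mathrm{law}}{=}c^{-2/3}\big(X(0),X(a)-a\big),\qquad a=c^{2/3}y.
\end{align}
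If $X(0)>T$, then $W(u)\geq u^2\geq(Tu+T^2)/2$ for some $u>T$. For $\alpha,\beta>0$, Brownian motion reaches the line $\alpha u+\beta$ on $[0,\infty)$ with probability $e^{-2\alpha\beta}$, so $\p(|X(0)|>T)\leq2e^{-T^3/2}$. In particular, each moment of $V(t)$ is bounded uniformly in $t$ and $n$. Furthermore, $V_T(t)=V(t)$ unless $|V(t)|>T$, and $|V_T(t)|\leq|V(t)|$ in either case. Hence, uniformly in $t$ and $n$,
\begin{equation}
\label{eq:truncation}
\left(\E\left[\left(V_T(t)^2-V(t)^2\right)^2\right]\right)^{1/2}\leq Ce^{-T},\qquad T>0.
\end{equation}
Replacing $V_{\log n}$ by $V$ thus changes $Y_n$ by $O(n^{-5/6})$ in $L_2(\p)$, so we may compute the limiting mean and variance with $V$.

For the mean, \eqref{eq:pair} and~\eqref{eq:scaling} give
\[
\E\int_0^1w(t)V(t)^2\dd t=\E\left[|X(0)|^2\right]\int_0^1w(t)d(t)^{-4/3}\dd t=\mu^2,
\]
so that $\E Y_n\to0$.

For the variance, let $\gamma_n(t,x)=\cov(V(t)^2,V(t+\delta x)^2)$. Then
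\[
n^{1/3}\Var\left(\int_0^1w(t)V(t)^2\dd t\right)
=2\int_0^1\int_0^{(1-t)/\delta}w(t)w(t+\delta x)\gamma_n(t,x)\dd x\dd t.
\]
The variable $V_T(t)$ depends only on the increments of $W_n$ on $[L(t)-\delta T,L(t)+\delta T]$. With $c_0=\inf L'/2$ and $T=c_0x$, the variables $V_T(t)$ and $V_T(t+\delta x)$ are therefore independent, and~\eqref{eq:truncation} yields $|\gamma_n(t,x)|\leq Ce^{-c_0x}$.

Moreover, $Z$ is almost surely continuous at any given $(y,c)$. Indeed, if $(y_j,c_j)\to(y,c)$, then $Z(y_j,c_j)$ stays bounded because $W(u)=o(|u|)$ as $|u|\to\infty$, and each of its limit points is the unique point of maximum of $W(y+u)-cu^2$. By~\eqref{eq:pair} and the boundedness of moments, it follows that
\[
\gamma_n(t,x)\to\cov\left(Z(0,d(t))^2,Z(L'(t)x,d(t))^2\right).
\]
By~\eqref{eq:scaling}, this limit is $d(t)^{-8/3}\cov(|X(0)|^2,|X(a)-a|^2)$ with $a=d(t)^{2/3}L'(t)x$. Dominated convergence shows that the integral defining $k_2$ converges absolutely and that
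\[
\Var(Y_n)\to2k_2\int_0^1\frac{w(t)^2}{d(t)^{10/3}L'(t)}\dd t=\sigma^2.
\]

Finally, let $k\geq3$. By multilinearity, the $k$th cumulant of $Y_n$ equals
\[
n^{k/6}\int_{[0,1]^k}w(t_1)\cdots w(t_k)\,
\kappa\left(V_{\log n}(t_1)^2,\ldots,V_{\log n}(t_k)^2\right)\dd t_1\cdots\dd t_k,
\]
where $\kappa$ is the joint cumulant. The integrand is $O((\log n)^{2k})$, since $|V_{\log n}|\leq\log n$. It vanishes if two neighbors among the ordered $t_i$ are more than $h/c_0$ apart, because the variables then split into two independent groups. The remaining set has volume $O(h^{k-1})$. The $k$th cumulant is thus
\[
O\left(n^{k/6}h^{k-1}(\log n)^{2k}\right)=O\left(n^{(2-k)/6}(\log n)^{3k-1}\right),
\]
which tends to zero.
\end{proof}

As in~\cite{lm}, the result for the Hellinger distance itself follows at once.

\begin{cor}
\label{cor:hellinger}
Assume (C1) and (C2). Then, in distribution,
\[
n^{1/6}\left\{n^{1/3}H(\hat\lambda_n,\lambda)-2^{-1/2}\mu\right\}\to N\left(0,\frac{\sigma^2}{8\mu^2}\right).
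\]
\end{cor}

\begin{proof}
The map $x\mapsto(x/2)^{1/2}$ sends $n^{2/3}D$ to $n^{1/3}H$ and has derivative $(8\mu^2)^{-1/2}$ at $\mu^2>0$. Now use Theorem~\ref{theo:main} and the delta method.
\end{proof}

\section{Discussion}
\label{sec:discussion}

The squared loss fluctuates on the scale $n^{-5/6}$, and each of our two thresholds comes from comparing one error with this scale. The embedding error enters linearly in Lemma~\ref{le:transfer}, which leads to $q>6$. Freezing $\lambda'$ on intervals of length $n^{-1/3}$ costs $n^{-(2+s)/3}$ up to logarithms, which leads to $s>1/2$. We do not claim that these thresholds are sharp. Durot~\cite{durot2007} traced the conditions $q>12$ and $s>3/4$ in her theorem on $L_p$-errors to Proposition~1 of~\cite{durot2002}, and expected that they could be weakened. Theorem~\ref{theo:main} confirms this for the Hellinger loss. Lemma~\ref{le:transfer} uses the smoothness of the loss, and the argument does not apply as it stands to the $L_1$-error.

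Condition (A4), and hence (C2), is verified in Theorems~3--6 of~\cite{durot2007} for the random censorship, Poisson process, regression and density models, under the assumptions stated there. In the density and Poisson models $L=\Lambda$, so the integrals in $\mu^2$ and $\sigma^2$ are proportional. The variance in Corollary~\ref{cor:hellinger} is then $k_2/(4\E[|X(0)|^2])$ for every $\lambda$, as observed in~\cite{lm}.

The weaker condition (C2) makes a difference in regression. Let $y_{i,n}=\lambda(i/n)+e_i$ and $\Lambda_n(t)=n^{-1}\sum_{i\leq nt}y_{i,n}$, where the $e_i$ are i.i.d.\ with mean zero and variance $v>0$. If $\E[e_1^6]<\infty$, then by~\cite{kmt} the errors can be constructed together with a Brownian motion $W$ so that $e_1+\cdots+e_k=W(vk)+o(k^{1/6})$ almost surely. Under (C1), this gives (C2) with $L(t)=vt$, $\xi_n=0$ and $W_n(u)=n^{-1/2}W(nu)$. Six moments therefore suffice, whereas the route through~\cite{durot2007,lm} asks for more than twelve.

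\end{document}
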